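# Entangled vs. Competitive Bidding: When No-Signaling Rules Out Self-Enforcing Collusion in First-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A judge observes the joint distribution of values and bids in a first-price auction with i.i.d. private values. The bidders may take advice from a ringleader who knows every value but cannot enforce bids. The judge has two tests. Obedience requires that no bidder gains by revising her bid. No-signaling requires that the distribution of her rivals' bids, given their values, does not depend on her value. We prove that if the value distribution is log-concave, then for any number of bidders only competitive bidding passes both tests. Entangled collusion, which passes no-signaling without being separable, is then never self-enforcing. Some restriction on the distribution is needed. With two bidders and a density with a sufficiently high plateau, we construct a self-enforcing scheme that raises profits, is separable, and leaves each bidder's bid distribution exactly competitive. For every value distribution with a positive continuous density, adding a test of allocative efficiency restores the characterization.

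## 1. Introduction

A screen for collusion is useful only if a cartel that knows about it cannot adapt. Can bidders who pass every test of marginal influence still rig an auction? Would each of them want to follow the scheme? Can bidding algorithms that share a model and a history keep prices low while each responds optimally to the others? In each case we want to know whether passing a screen certifies competition. This paper studies that question in the standard symmetric first-price auction.

Kashaev, Plávala, and Aguiar (2026) explain why the answer is in doubt. Many screens check a *no-signaling* condition: one decision maker's covariate should not move the distribution of the others' choices. This is weaker than *separability*, which requires each choice to be a function of the chooser's own covariate and a common latent variable. They call rules that satisfy the first condition but not the second *entangled*, and they describe an entangled bid-rigging scheme. Their framework deliberately leaves out incentives. It does not say whether bidders would follow such a scheme, or whether bidders who pass the separability test are competing.

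Formally, we take a bidder's covariate to be her private value and study arbitrary joint distributions of values and bids. Values are i.i.d. on $[0,1]$ with distribution function $F$ and a positive continuous density. A rule is *obedient*, or self-enforcing, if no bidder who knows her value and her assigned bid prefers another bid. The ringleader who assigns bids knows all values, so there are no truth-telling constraints. Bidding need not be symmetric, monotone, or continuous, and ties may be broken in any way.

Our main result (Theorem 1) is that when $F$ is log-concave, competitive bidding is the only obedient no-signaling rule. This holds for any number of bidders. It covers the uniform, power, and truncated normal and exponential distributions. In these markets a judge who tests obedience and no-signaling does not need Bell inequalities, because every entangled scheme gives some bidder a profitable deviation. As a consequence, learning agents with no internal regret converge in time average to competitive bidding, whatever they share before values are drawn (Corollary 1).

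Our second result (Theorem 2) is that this conclusion fails for general $F$, even if the judge tests separability in full. For two bidders and a density with a sufficiently high plateau, there is an obedient separable rule that raises profits and lowers revenue while each bidder's bids have exactly the competitive distribution. Such a scheme must sometimes misallocate the good: for every $F$, an obedient no-signaling rule that allocates efficiently is competitive (Proposition 1).

**Literature Review.** Separability and no-signaling are studied in stochastic choice by Chambers, Masatlioglu, and Turansick (2024) and Kashaev et al. (2026). In game theory, obedient separable rules are agent-normal-form correlated equilibria, and obedient no-signaling rules are belief-invariant Bayes correlated equilibria (Forges, 2006; Bergemann and Morris, 2016). Auletta et al. (2021) show that belief-invariant advice can outperform every correlated equilibrium in some games. Screens based on obedience are developed by Chassang et al. (2022) and Hartline, Long, and Zhang (2024).

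With commonly known values, Feldman, Lucier, and Nisan (2016) characterize the correlated equilibria of the first-price auction, and Ipsen and Skoulakis (2026) bound revenue under no-swap-regret learning. Lopomo, Marx, and Sun (2011) show, in simple private-value environments, that a ring that must elicit values and cannot control bids gains nothing. Pavlov (2023) studies all-pay auctions. An informed mediator who is not subject to no-signaling can change the outcome of a first-price auction (Āzacis and Vida, 2015; Bergemann, Brooks, and Morris, 2017).

The closest result is due to Ahunbay and Bichler (2025). They study separable rules under the weaker requirement of coarse obedience. They prove uniqueness among rules supported on symmetric differentiable strategies, provided that the strategies are strictly increasing, or that they are weakly increasing and $F$ is strictly concave. They also show that coarse uniqueness fails for $F(v)=v^2$. Theorem 1 uses full obedience. In return it allows entangled rules, places no restriction on strategies, and covers every log-concave $F$, including $v^2$. Our proof combines their weighted deviations to the equilibrium bid with the uniform upward deviations of Feldman et al. (2016) and Bergemann et al. (2017). The new step is an inequality that holds for all no-signaling rules.

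Xu et al. (2026) point out that collusion can hide behind competitive marginals, but they show that their construction is not a correlated equilibrium. The scheme in Theorem 2 is exactly obedient.

**Roadmap.** Section 2 defines the tests. Section 3 treats efficient rules. Section 4 gives the two main theorems, and Section 5 applies the first to learning agents. Section 6 concludes. Proofs are in the appendix.

## 2. A Difficulty with Screening for Collusion: Entangled Bidding

**The Auction.** There are $n\ge2$ risk-neutral bidders, and $k=n-1$. Values $v_i$ are i.i.d. on $[0,1]$ with distribution function $F$, whose density is positive and continuous on $(0,1)$. Bids $b_i$ lie in $[0,1]$. A highest bidder wins and pays her bid. Procurement is the same model with costs $1-v_i$ and prices $1-b_i$.

In the symmetric Bayes–Nash equilibrium, the profit, markdown, and bid of type $v$ are
$$
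\Pi(v)=\int_0^vF(t)^k\,dt,\qquad m(v)=\frac{\Pi(v)}{F(v)^k},\qquad \beta(v)=v-m(v).
$$
The function $\beta$ is strictly increasing, with $\beta(0)=0$, and
$$
d\beta=m\,\frac{dF^k}{F^k},\qquad \beta(1)=\mathbb E\max_{j\ne i}v_j. \tag{1}
$$

**Joint Bidding Rules.** A *rule* $\rho$ is a joint distribution of values, bids, and a winner $w$, such that values are i.i.d. $F$ and $b_w=P:=\max_ib_i$. Write
$$
y_i=\max_{j\ne i}b_j,\qquad V_i=\max_{j\neq i}v_j .
$$
The rule is *competitive* if $b_i=\beta(v_i)$ almost surely for all $i$. It is *efficient* if $v_w=\max_iv_i$ almost surely.

**Definition 1.** A rule is *separable* if $b_i=\sigma_i(v_i,\omega)$ for measurable functions $\sigma_i$ and a random element $\omega$ independent of the values. It satisfies *no-signaling* if $v_i$ is independent of $(v_{-i},b_{-i})$ for every $i$.

Because values are independent, these are the conditions of Kashaev et al. (2026) for a continuum of covariates. Separability implies no-signaling. Applying no-signaling to one rival at a time gives
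$$
(v_i,b_i)\ \text{ is independent of }\ v_{-i}. \tag{2}
$$

**Definition 2.** A rule is *obedient* if, for every $i$, almost surely
$$
(v_i-b_i)\Pr(w=i\mid v_i,b_i)\ \ge\ (v_i-x)\Pr(y_i<x\mid v_i,b_i)\quad\text{for all }x\in[0,v_i].
$$

Letting the deviator lose ties is harmless, since she can bid slightly more. Taking $x=0$ shows that $P\le v_w$ almost surely under an obedient rule.

**Neither Test Suffices Alone.** The rule $b_i=\beta(v_i)/2$ is separable and halves the price. Obedience alone allows the ringleader to tell bidders about their rivals' values, which can raise their profits (Āzacis and Vida, 2015).

No-signaling forbids such disclosure, but the ringleader can still use what he knows. For example, with two bidders he can draw two fair bits that disagree exactly when both values are above the median, and tell each bidder to halve her competitive bid when her bit is one. This rule satisfies no-signaling and violates a CHSH inequality maximally, as in the procurement example of Kashaev et al. (2026). More generally, he can choose a different coupling of the two bids for every pair of values. The question is whether this freedom can make collusion obedient.

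## 3. A Characterization of Competitive Bidding for Efficient Rules

We begin with a judge who also checks who wins.

**Proposition 1.** *For every $n\geq 2$ and every $F$ as in Section 2, a rule is competitive if and only if it is obedient, satisfies no-signaling, and is efficient.*

Under efficiency, (2) fixes a bidder's probability of winning at $F(v_i)^k$, whichever bid she is assigned. An upward deviation then rules out bids below $\beta$, and a downward deviation rules out bids above it. A self-enforcing ring that passes no-signaling must therefore sometimes give the good to the wrong member.

## 4. A Characterization of Competitive Bidding without Assuming Efficiency

### 4.1. Characterization via No-Signaling

**Theorem 1.** *Let $n\ge2$, and suppose that the markdown $m$ is strictly increasing. This holds whenever $F$ is log-concave. The following are equivalent:*

1. *$\rho$ is competitive.*
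2. *$\rho$ is obedient and separable.*
3. *$\rho$ is obedient and satisfies no-signaling.*

Log-concavity is required only of the distribution function. It holds if $F$ is concave or if the density is log-concave (Bagnoli and Bergstrom, 2005).

The proof gives each bidder an explicit weighted family of deviations. She always tries her competitive bid. If she has been told to bid less, she also tries every bid in between. At every profile of values and bids, we bound the total gain from below by
$$
m\big(\max_iv_i\big)-m(v_w)+\sum_i\alpha_i ,
$$
where $\alpha_i$ depends only on $v_i$ and $(V_i,y_i)$. No-signaling makes these two arguments independent, and we choose $\alpha_i$ so that independence forces $\mathbb E\alpha_i\ge0$. Both steps hold up to a truncation error that vanishes in the limit. Any misallocation thus produces a profitable deviation, and Proposition 1 completes the argument.

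**Remark 1.** The proof uses only two implications of no-signaling: property (2), and the independence of $v_i$ from $(V_i,y_i)$.

### 4.2. Separable Collusion without Log-Concavity

Let $Q=F^{-1}$ be the quantile function. A high plateau in the density is an interval on which $Q$ is affine with a small slope. The markdown falls on such an interval.

**Theorem 2.** *Let $n=2$ and $0<x_0<x_1<1$. There is $c_0>0$, depending only on $x_0$ and $x_1$, with the following property. If $Q$ is affine on $[x_0,x_1]$ with slope at most $c_0\,\Pi(Q(x_0))$, then there is an obedient separable rule under which:*

1. *each $b_i$ has the same distribution as $\beta(v_i)$;*
2. *every type $v$ earns at least $\Pi(v)$, and every type in $[Q(x_0),Q(x_1)]$ earns strictly more;*
3. *expected revenue is strictly below its competitive level.*

The hypothesis allows smooth, strictly positive densities. Every $F$ is a uniform limit of distributions that satisfy it, since $Q$ can be flattened on an arbitrarily short interval.

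In the scheme, a bidder on the plateau is occasionally told to place the competitive bid of another type on the plateau. Since their values are close, this costs little. The instruction reveals nothing about her rival's value, but it is informative about his bid, and we design that information so that she strictly prefers to comply. The remaining bidders have strict incentives in the competitive equilibrium, and these survive if instructions are rare. The gain that we construct is small.

## 5. An Application to Bidding Agents

Suppose that the auction is repeated in periods $\tau=1,2,\dots$, with values drawn independently of the past. Assume that, conditional on the past, each period's rule satisfies no-signaling. This is automatic if each agent's bid depends only on its own current value and on randomness and information that are independent of the current values. The agents may share a language model, observe the entire history, and communicate between auctions.

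Agent $i$ has *no internal regret* if, for every $x\in[0,1]$ and every continuous $\lambda:[0,1]^2\to[0,1]$, almost surely
$$
\limsup_{N\to\infty}\frac1N\sum_{\tau\le N}\lambda(v_i^\tau,b_i^\tau)\Big[(v_i^\tau-x)\mathbf 1\{y_i^\tau<x\}-(v_i^\tau-b_i^\tau)\mathbf 1\{w^\tau=i\}\Big]\le0 .
$$

**Corollary 1.** *In this setting, suppose that $m$ is strictly increasing and that every agent has no internal regret. Then for every $i$, almost surely,*
$$
\frac1N\sum_{\tau\le N}\big|b_i^\tau-\beta(v_i^\tau)\big|\to0 .
$$

The assumption on $m$ cannot be dropped. Two agents who play the rule of Theorem 2 independently in every period have no internal regret, and they keep average revenue below its competitive level.

## 6. Conclusions

In symmetric first-price auctions with independent log-concave values, no-signaling and obedience together characterize competition. The gap between no-signaling and separability then contains no self-enforcing rule. For other distributions, even separability and obedience can miss collusion, although a test of efficiency detects it.

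These tests require data on values as well as bids, as in experiments or audits of bidding software. We leave open the case of asymmetric bidders, the largest possible gain from no-signaling collusion, and whether some distribution admits obedient collusion that is entangled but none that is separable.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

The competitive rule has all three properties. Conversely, suppose that $\rho$ has them. By (2) and efficiency, $\Pr(w=i\mid v_i,b_i)=F(v_i)^k$.

**No bids below $\beta$.** Let $H(x\mid t)=\sum_j\Pr(b_j<x\mid v_j=t)$. Let a bidder with value $v$ raise her bid to $\beta(v)$ whenever it is lower. She gains $m(v)$ if she was losing at a price below $\beta(v)$. She loses $(\beta(v)-b_i)_+$ if she was winning. Summing over bidders and using (2), obedience gives, for almost every $v$,
$$
m(v)\int_v^1H(\beta(v)\mid t)\,dF^k(t)\le F(v)^k\int_0^{\beta(v)}H(x\mid v)\,dx .
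$$
Integrate against $dF^k(v)/F(v)^k$ over $(0,a)$ and use (1):
$$
\int_0^a\!\!\int_v^1H(\beta(v)\mid t)\,dF^k(t)\,d\beta(v)\le\int_0^a\!\!\int_0^tH(\beta(v)\mid t)\,d\beta(v)\,dF^k(t).
$$
The left side exceeds the right by the integral of the same nonnegative function over $\{v<a<t\}$. That integral is therefore zero for every $a$. Hence $b_i\ge\beta(v_i)$ almost surely.

**No bids above $\beta$.** Suppose that $\Delta=\max_i\operatorname{ess\,sup}(b_i-\beta(v_i))>0$. A bidder with value $v>\Delta$ can bid $\beta(v-\Delta)+\Delta$, which wins whenever $V_i<v-\Delta$. By (2), this earns at least $\Pi(v-\Delta)$. Thus $(v_i-b_i)F(v_i)^k\ge\Pi((v_i-\Delta)_+)$ almost surely, that is,
$$
b_i-\beta(v_i)\le\int_{(v_i-\Delta)_+}^{v_i}\left(\frac{F(t)}{F(v_i)}\right)^kdt .
$$
The right side extends continuously to $v_i\in[0,1]$ and is everywhere less than $\Delta$. Its maximum is less than $\Delta$, a contradiction. ∎

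### A.2. Proof of Theorem 1

Suppose that $F$ is log-concave. In the formula
$$
m(v)=\int_0^v\left(\frac{F(v-s)}{F(v)}\right)^kds,
$$
the integrand is positive and nondecreasing in $v$. So $m$ is strictly increasing.

The implications 1 ⇒ 2 ⇒ 3 are immediate. By Proposition 1, it remains to show that an obedient no-signaling rule is efficient.

**Notation.** In this subsection we label each type by its competitive bid $u=\beta(v)$ and write $m(u)$ for its markdown, so its value is $u+m(u)$. The labels $u_i$ have distribution $G=F\circ\beta^{-1}$ on $[0,\bar u]$, where $\bar u=\beta(1)$. Let $U_i=\max_{j\ne i}u_j$. Equation (1) becomes
$$
k\,m(t)\,dG(t)=G(t)\,dt. \tag{3}
$$
For $p>0$, define $r(u)=m(u)/G(u)$, $J(p,u)=\int_p^udt/G(t)$, and
$$
C(u,p)=\begin{cases}r(u)+J(p,u),&p<u,\\[2pt] (u+m(u)-p)_+/G(u),&p\ge u.\end{cases}
$$
The function $C$ is nonnegative and nonincreasing in $p$, and $C(u,u)=r(u)$. We use three consequences of the monotonicity of $m$:
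$$
\frac{m(u)}{G(p)}\ge r(u)+\frac{J(p,u)}k\qquad(p\le u), \tag{4}
$$
$$
\frac{m(u)}{G(p)}\ge C(u,p)\qquad(u\le p\le\bar u), \tag{5}
$$
$$
\frac1{G(y)}\int_y^qG(t)\,dt\ge G(q)J(y,q)\qquad(0<y\le q\le \bar u). \tag{6}
$$
For (4) and (5), integrate $dG/G^2=dt/(kmG)$ between $p$ and $u$ and compare $m(t)$ with $m(u)$. In (5), also use $J(u,p)/k\le(p-u)/G(u)$. For (6), note that $G$ is log-concave by (3). Hence $G(t)/G(y)\ge G(q)/G(y+q-t)$ for $t\in[y,q]$, and we integrate over $t$.

Fix a profile with distinct positive labels, positive bids, and a winner $w$. Define
$$
g_i=\frac{m(u_i)}{G(P)}\mathbf 1\{P<u_i\}\quad(i\ne w),\qquad g_w=r(u_w)\mathbf 1\{y_w<u_w\}-C(u_w,P).
$$
Lemma 3 will relate these quantities to gains from deviating. Define also
$$
\alpha(u;U,y)=\begin{cases}r(u)\mathbf 1\{y<u\},&u>U,\\[2pt] a(u;U,y)-C(U,y)/k,&u<U,\end{cases}
$$
where
$$
a(u;U,y)=\mathbf 1\{y<u\}\min\left\{\frac{m(u)}{G(y)},\ r(u)+\frac{J(y,U)}k\right\}.
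$$
Put $\alpha_i=\alpha(u_i;U_i,y_i)$.

**Lemma 1.** *At every such profile, with $U=\max_iu_i$,*
$$
\sum_i(g_i-\alpha_i)\ge\big(m(U)-m(u_w)\big)\mathbf 1\{P\le v_w\}.
$$

*Proof.* Let $h$ be the bidder with label $U$. Every loser $i\ne h$ has $U_i=U$ and $y_i=P$, so
$$
g_i-\alpha_i\ge C(U,P)/k. \tag{7}
$$
If $w=h$, there are $k$ such losers and $g_h-\alpha_h=-C(U,P)$. The claim follows.

Suppose that $w\ne h$, and write $u=u_w$. There are $k-1$ losers to whom (7) applies. For the other two bidders,
$$
g_h-\alpha_h=\left(\frac{m(U)}{G(P)}-r(U)\right)\mathbf 1\{P<U\},
$$
$$
g_w-\alpha_w\ge\frac{C(U,\max\{P,U\})}k-C(u,P).
$$
To verify the last inequality when $y_w<u$, bound $a$ by the second term of the minimum. This gives $g_w-\alpha_w\ge r(U)/k-C(u,P)$. When $y_w\ge u$, we have $a=0$ and use $y_w\le P$.

If $P<U$, these bounds add up to
$$
\frac{m(U)}{G(P)}+\frac{k-1}kJ(P,U)-C(u,P).
$$
By (4) when $P<u$, and by (5) when $P\ge u$, this is at least $(m(U)-m(u))/G(P)\ge m(U)-m(u)$.

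If $P\ge U$, they add up to $C(U,P)-C(u,P)$. When $P>v_w$, this is nonnegative because $C(u,P)=0$. When $P\le v_w$, the function $p\mapsto C(U,p)-C(u,p)$ has slope $1/G(u)-1/G(U)>0$ on $[U,P]$. By (5), its value at $U$ is at least $(m(U)-m(u))/G(U)\geq m(U)-m(u)$. ∎

**Lemma 2.** *For $U\in(0,\bar u]$, $y>0$, and $V=U+m(U)$,*
$$
k\int\alpha(u;U,y)\,dG(u)\ge\bar u-\max\{V,y\}.
$$

*Proof.* By (3), $k\,r\,dG=du$. If $y\ge U$, the left side equals $(\bar u-y)_+-(V-y)_+$, which suffices. If $y<U$, it equals
$$
\bar u-V+k\int_y^Ua\,dG-G(U)J(y,U).
$$
The function $m(u)/G(y)-r(u)=m(u)\big(1/G(y)-1/G(u)\big)$ is increasing on $[y,U]$. So there is $q\in[y,U]$ such that the minimum defining $a$ equals its first term on $(y,q)$ and its second on $(q,U)$. By (3),
$$
k\int_y^Ua\,dG=\frac1{G(y)}\int_y^qG(t)\,dt+(U-q)+\big(G(U)-G(q)\big)J(y,U).
$$
The first term is at least $G(q)J(y,q)$ by (6), and the second is at least $G(q)J(q,U)$. The total is at least $G(U)J(y,U)$. ∎

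The weights $1/G$ are unbounded, so we truncate. For $\varepsilon\in(0,\bar u)$, a superscript $\varepsilon$ means that every bid $b_i$ is replaced by $\max\{b_i,\varepsilon\}$ and the winner is unchanged. The variables $g_i^\varepsilon$ and $\alpha_i^\varepsilon$ are integrable, because $\int r\,dG=\bar u/k$. Let
$$
I(t)=\mathbb E(t-P)_+ .
$$

**Lemma 3.** *Under an obedient rule, $\mathbb E\sum_ig_i^\varepsilon\le I(\varepsilon)/G(\varepsilon)$.*

*Proof.* Assign to bidder $i$ a measure $\lambda_i$ on deviations. If $u_i\le\varepsilon$, let $\lambda_i=0$. Otherwise let
$$
\lambda_i(dx)=\frac{\delta_{u_i}(dx)}{G(u_i)}+\mathbf 1\{b_i^\varepsilon<x<u_i\}\,\frac{m(u_i)}{v_i-x}\,\frac{dG(x)}{G(x)^2},
$$
where $\delta_{u_i}$ is a unit mass at $u_i$. Since $m(u_i)\le v_i-x$, we have $\lambda_i((t,u_i])\le1/G(t)$ for $0<t<u_i$. The total mass is at most $1/G(\varepsilon)$. The measure depends only on $(v_i,b_i)$, so obedience gives $\mathbb EZ_i\le0$ for the bounded variable
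$$
Z_i=\int\big[(v_i-x)\mathbf 1\{y_i<x\}-(v_i-b_i)\mathbf 1\{w=i\}\big]\lambda_i(dx).
$$

For a loser, the integrand is nonnegative. If $P^\varepsilon<u_i$, the bids in $(P^\varepsilon,u_i]$ contribute exactly $m(u_i)/G(P^\varepsilon)$. Thus $Z_i\ge g_i^\varepsilon$.

For the winner, if $u_w\le\varepsilon$ then $Z_w=0\ge g_w^\varepsilon$. Otherwise, replacing the payment $b_w$ by $P^\varepsilon$ raises $Z_w$ by at most $(\varepsilon-P)_+/G(\varepsilon)$. If $P^\varepsilon\ge u_w$, the result is
$$
r(u_w)\mathbf 1\{y_w<u_w\}-\frac{v_w-P^\varepsilon}{G(u_w)}\ge g_w^\varepsilon .
$$
If $P^\varepsilon<u_w$, every deviation wins, and the result is
$$
-\int(x-P^\varepsilon)\,\lambda_w(dx)=-\int_{P^\varepsilon}^{u_w}\lambda_w((t,u_w])\,dt\ge-J(P^\varepsilon,u_w)=g_w^\varepsilon .
$$
Sum over bidders and take expectations. ∎

**Lemma 4.** *Under an obedient rule, $\liminf_{\varepsilon\downarrow0}I(\varepsilon)/G(\varepsilon)=0$.*

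*Proof.* Let every bidder with $b_i<t<v_i$ deviate to $t$. The winner loses at most $(t-P)_+$, and no loser is harmed. If $P<t$ and all values exceed $t+\delta$, each loser gains at least $\delta$. Since $I'(t)=\Pr(P<t)$ almost everywhere, obedience gives, for each $\delta>0$,
$$
I'(t)\le I(t)/\delta+nF(t+\delta). \tag{8}
$$
Suppose that the lemma fails. Since $G\ge F$, there are $c,t_0>0$ such that $I\ge cF$ on $(0,t_0]$. Define $t_j\downarrow0$ by $I(t_j)=e^{-j}I(t_0)$, and let $d_j=t_j-t_{j+1}$. As $d_j\to0$, there are arbitrarily large $j$ with $d_j\le\min\{d_{j-1},d_{j-2}\}$.

For such $j$, take $\delta=2d_j$. If $t\in(t_{j+1},t_j)$, then $t+\delta\le t_{j-2}$, so $F(t+\delta)\le e^3I(t)/c$. Divide (8) by $I(t)$ and integrate over $(t_{j+1},t_j)$. This gives $1\le\frac12+ne^3d_j/c$, which is false for large $j$. ∎

**Completing the proof.** On the event $\{v_i<V_i\}$, we have $y_i\le P\le v_w\le V_i$ almost surely. By no-signaling,
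$$
0=\Pr(y_i>V_i,\ v_i<V_i)=\mathbb E\big[\mathbf 1\{y_i>V_i\}F(V_i)\big].
$$
Thus $y_i\le V_i$ almost surely. No-signaling, Lemma 2, and $\mathbb EV_i=\bar u$ now give $\mathbb E\alpha_i^\varepsilon\ge-\varepsilon/k$. By Lemmas 1 and 3,
$$
\mathbb E\Big[\big(m(\max_iu_i)-m(u_w)\big)\mathbf 1\{v_w\ge\varepsilon\}\Big]\le\frac{I(\varepsilon)}{G(\varepsilon)}+\frac{n\varepsilon}k .
$$
By Lemma 4 and monotone convergence, $m(u_w)=m(\max_iu_i)$ almost surely. Since $m$ is strictly increasing, the rule is efficient. ∎

### A.3. Proof of Corollary 1

Let $\varphi$ and $\psi$ be continuous. By conditional no-signaling, the variables
$$
\Big(\varphi(v_i^\tau)-\int\varphi\,dF\Big)\,\psi(v_{-i}^\tau,b_{-i}^\tau)
$$
are bounded martingale differences, so their averages tend to zero almost surely. Apply this to countable dense families of functions. Almost surely, every weak limit of the empirical distributions of $(v^\tau,b^\tau,w^\tau)$ has i.i.d. $F$ values and satisfies no-signaling. The condition $b_w=\max_ib_i$ is closed, so the limit is a rule.

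If $\lambda$ vanishes where $v_i\le x$, the summand in the definition of regret is bounded and lower semicontinuous. Its expectation under the limit is therefore nonpositive. Use rational $x$, a countable dense family of such $\lambda$ for each $x$, and left continuity in $x$. It follows that the limit is obedient.

By Theorem 1, every limit is competitive. The state space is compact and $|b_i-\beta(v_i)|$ is continuous, which proves the claim. ∎

### A.4. Proof of Theorem 2

We first identify beliefs that a separable rule can generate. We then design beliefs under which every assigned bid is optimal.

**Setup.** Label types by their quantiles $\theta\in[0,1]$, and say that a bidder *plays* $x$ if she bids $\beta(Q(x))$. Against a rival whose play is uniform, type $\theta$ earns $xQ(\theta)-\int_0^xQ$. This is single-peaked at $x=\theta$. Our rule never uses bids above $\beta(1)$, and deviations to them can be ignored.

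Let $L=[x_0,x_1]$, let $\ell=x_1-x_0$, and let $Q'$ be the slope of $Q$ on $L$. Take $c_0\le1$. Divide payoffs by $A=\Pi(Q(x_0))-Q'x_0^2/2>0$, and put $c=Q'/A\in(0,2c_0]$. For $\theta,x\in L$, the payoff from winning is
$$
p_\theta(x)=\frac1x+c\Big(\theta-\frac x2\Big).
$$
If the rival plays below $x$ with probability $x+B(x)$, the expected payoff is
$$
1+\frac{c\theta^2}2-\frac c2(x-\theta)^2+p_\theta(x)B(x). \tag{9}
$$
It suffices to construct the rule for all sufficiently small $c>0$. All implicit constants below depend only on $L$.

Let $S=\{(\theta,z)\in L^2:\ell/4\le|\theta-z|\le\ell/3\}$. A *state* $s=(\theta,z)\in S$ means that type $\theta$ is told to play $z$. Fix a smooth symmetric $\nu\ge0$ on $L^2$ that is positive exactly when $\ell/4<|\theta-z|<\ell/3$. Scale it so that
$$
d(\theta)=\int_L\nu(\theta,z)\,dz\in(0,1/2].
$$
Fix also a smooth even function $\chi$ that is supported in $(-\ell/100,\ell/100)$ and equals one near zero.

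For $a\in C(S)$, define
$$
Da(t)=\int_S\nu(s)a(s)\big(\mathbf 1\{z<t\}-\mathbf 1\{\theta<t\}\big)\,ds,
$$
$$
\operatorname{div}a(t)=(Da)'(t)=\int\nu(\theta,t)a(\theta,t)\,d\theta-\int\nu(t,z)a(t,z)\,dz .
$$
The function $Da$ is the change in the distribution of play when types are reassigned with density $\nu a$. It vanishes outside the interior of $L$, and it vanishes everywhere if $a$ is symmetric.

A *family* is a smooth function $B_s(x)$ on $S\times L$ that vanishes for $x\in\partial L$. Write $B(x)$ for the function $s\mapsto B_s(x)$. Call the family *compatible* if
$$
K_B(t,x)=D[B(x)](t)
$$
is symmetric in $(t,x)$.

**Lemma 5.** *(a) There is a bounded linear map $R$ from $\{g\in C(L):\int g=0\}$ to $C(S)$ with $\operatorname{div}Rg=g$.*

*(b) There is a linear map $T$, bounded in every $C^j$ norm, that sends each smooth $g$ on $L^2$ with $\int g(t,x)\,dt\equiv0$ to a smooth function on $S\times L$ such that:*

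- *$\operatorname{div}[Tg(x)]=g(\cdot,x)$, and $Tg(x)=0$ whenever $g(\cdot,x)=0$;*
- *$(Tg)_s(x)=O((x-z)^2)$ as $x\to z$;*
- *$(Tg)_s(x)=-g(\theta,x)/d(\theta)+O((x-\theta)^2)$ as $x\to\theta$.*

*Proof.* Let $q\ge0$ be continuous on $L$ with at most one zero, and put
$$
M_q\varphi(t)=2\int\nu(\theta,t)q(\theta)\big(\varphi(t)-\varphi(\theta)\big)\,d\theta .
$$
The function $q(\theta)q(z)(\varphi(z)-\varphi(\theta))$ has divergence $qM_q\varphi$. In particular, $\int qM_q\varphi=0$.

The operator $\varphi\mapsto M_q\varphi+\int\varphi$ on $C(L)$ is multiplication by a positive function plus a compact operator. If it sends $\varphi$ to zero, integrating against $q$ gives $\int\varphi=0$. Integrating against $q\varphi$ then gives
$$
\iint\nu(\theta,t)q(\theta)q(t)\big(\varphi(t)-\varphi(\theta)\big)^2d\theta\,dt=0 .
$$
So $\varphi$ is locally constant, and hence zero. By the Fredholm alternative, the operator is invertible. When $\int qf=0$, its inverse applied to $f$ solves $M_q\varphi=f$. Taking $q=1$ proves (a).

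For (b), start with $a_s(x)=-\chi(x-\theta)g(\theta,x)/d(\theta)$. The residual $g(t,x)-\operatorname{div}[a(x)](t)$ integrates to zero in $t$ and vanishes on a fixed neighborhood of the diagonal. Write it as $(t-x)^2f(t,x)$. Solve $M_{q}\varphi(\cdot,x)=f(\cdot,x)$ as above with $q(t)=(t-x)^2$, and set
$$
(Tg)_s(x)=a_s(x)+(x-\theta)^2(x-z)^2\big(\varphi(z,x)-\varphi(\theta,x)\big).
$$
The inverse operator is smooth in $x$. Smoothness in $t$, with the required bounds, follows by solving the equation for $\varphi(t,x)$ and using the smoothness of $\nu$. The listed properties follow from the formula. ∎

The next lemma is a local version of the fact that no-signaling rules are signed mixtures of deterministic separable rules (Abramsky and Brandenburger, 2011).

**Lemma 6.** *If $B$ is a compatible family with sufficiently small $C^3$ norm, there are random functions $a_1,a_2:S\to[-1,1]$ with mean zero such that*
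$$
\mathbb E[a_1(s)\,Da_2(x)]=\mathbb E[a_2(s)\,Da_1(x)]=B_s(x).
$$

*Proof.* Expand $B_s(x)=\sum_jf_j(s)e_j(x)$, where $e_j(x)=\sin(j\pi(x-x_0)/\ell)$. Three integrations by parts give $\|f_j\|_\infty=O(j^{-3}\|B\|_{C^3})$. Let $h_j=Re_j'$, so that $Dh_j=e_j$ and $\|h_j\|_\infty=O(j)$. Define
$$
\Gamma(s,s')=\sum_jf_j(s)h_j(s')+\sum_jh_j(s)\,(f_j-R\operatorname{div}f_j)(s').
$$
Applying $D$ in $s'$ gives $B_s(x)$. Applying $D$ in $s$ gives
$$
R[\partial_2K_B(x,\cdot)](s')+B_{s'}(x)-R[\partial_1K_B(\cdot,x)](s'),
$$
which equals $B_{s'}(x)$ by compatibility.

Give each product term of $\Gamma$ a weight equal to the product of the sup norms of its two factors. The weights sum to $O(\|B\|_{C^3})$, which we may assume is at most one. Draw a term with probability equal to its weight. Let $a_1$ and $a_2$ be its factors, normalized to have norm one and multiplied by a common fair random sign. With the remaining probability, let $a_1=a_2=0$. Then $\mathbb E[a_1(s)a_2(s')]=\Gamma(s,s')$. ∎

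Let $X\subset S\times L$ be the set of pairs $(s,x)$ with $\{x,z\}=\{x_0,x_1\}$. The next lemma designs the payoffs of reassigned bidders in the limit $c=0$.

**Lemma 7.** *There is a family $\psi$ such that $x\psi_s(x)$ is compatible, $\psi_s'(\theta)=\psi_s'(z)=0$, and the continuous extension of*
$$
\frac{\psi_s(z)-\psi_s(x)}{(x-z)^2}
$$
*is strictly positive outside $X$.*

*Proof.* We first make $z$ strictly better than $\theta$. Let $\gamma:L\to[0,1]$ be smooth, equal to one within $\ell/50$ of $\partial L$, and equal to zero beyond distance $\ell/25$. Put
$$
h(s)=r\gamma(\theta)-(z-\theta)(1-\gamma(\theta))(1-\gamma(z)),
$$
where the constant $r>0$ solves
$$
r\int_S\nu\,\big[\gamma(\theta)z+(1-\gamma(\theta))\theta\big]=\int_S\nu\,(z-\theta)^2(1-\gamma(\theta))(1-\gamma(z)).
$$
Equivalently, $\int_S\nu\,[zh-\theta(h-r)]=0$. Note that $h=0$ when $z$ is within $\ell/50$ of $\partial L$, and $h=r$ when $\theta$ is. Therefore
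$$
\psi^0_s(x)=h(s)\chi(x-z)+(h(s)-r)\chi(x-\theta)
$$
vanishes for $x$ within $\ell/100$ of $\partial L$.

Near the diagonal $x=t$, we have $\operatorname{div}[x\psi^0(x)](t)=x\mu(t)$, where $\mu=\operatorname{div}h+rd$. Our choice of $r$ gives $\int_Lt\mu(t)\,dt=0$. So both $\mu$ and $\kappa(t)=\int_{x_0}^tt'\mu(t')\,dt'$ vanish within $\ell/50$ of $\partial L$. The function
$$
K(t,x)=\chi(t-x)\Big[\kappa(t)+\kappa(x)-\tfrac14(t-x)^2\big(\mu(t)+\mu(x)\big)\Big]
$$
is symmetric, vanishes near the boundary of $L^2$, and satisfies $\partial_tK=x\mu(t)+O((t-x)^2)$. Define $\psi^1$ by
$$
x\psi^1=x\psi^0+T\big(\partial_tK-\operatorname{div}[x\psi^0]\big).
$$
By Lemma 5, $K_{x\psi^1}=K$, so $x\psi^1$ is compatible. Moreover, $\psi^1$ vanishes for $x$ near $\partial L$, has zero derivative at $\theta$ and at $z$, and satisfies $\psi^1_s(z)-\psi^1_s(\theta)=r$.

We now make the other deviations unattractive. Let $q_s(x)=(x-\theta)^2(x-z)^2$. Let $l_s$ be the affine function with $l_s(x_0)=q_s(x_1)$ and $l_s(x_1)=q_s(x_0)$. For $\Lambda>0$, set
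$$
\psi_s(x)=\psi^1_s(x)+\Lambda\big[q_s(x_0)q_s(x_1)-q_s(x)l_s(x)\big].
$$
The added term vanishes on $\partial L$ and has zero derivative at $\theta$ and at $z$. It is symmetric in $(\theta,z)$, so it preserves compatibility. We have
$$
\frac{\psi_s(z)-\psi_s(x)}{(x-z)^2}=\frac{\psi^1_s(z)-\psi^1_s(x)}{(x-z)^2}+\Lambda(x-\theta)^2l_s(x).
$$
Both terms on the right are continuous. The second is nonnegative, and it vanishes only when $x=\theta$, when $\{x,\theta\}=\{x_0,x_1\}$, or on $X$. In the first two cases, the first term equals $r/(x-z)^2>0$. On an open neighborhood of $X$, the first term is zero, so the sum is positive there except on $X$. On the compact complement of that neighborhood, the sum is positive once $\Lambda$ is large. ∎

**Exact beliefs for $c>0$.** Fix $\delta>0$ so that $\delta x\psi$ meets the smallness requirement of Lemma 6 strictly. Let $\xi_s$ be the polynomial of degree at most three with
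$$
\xi_s(x_0)=\xi_s(x_1)=\xi_s'(\theta)=0,\qquad \xi_s'(z)=1 .
$$
It exists and is smooth in $s$, because $\int_L(x-\theta)(x-z)\,dx\ge\ell^3(1/12-1/36)>0$. Put
$$
B^1_s(x)=\frac{\delta\psi_s(x)+c(z-\theta)\xi_s(x)}{p_\theta(x)},\qquad N(t,x)=\frac x{t+x}\big[K_{B^1}(t,x)-K_{B^1}(x,t)\big].
$$
In every $C^j$ norm, $B^1=\delta x\psi+O(c)$, and hence $N=O(c)$. The function $N$ vanishes on the boundary of $L^2$, and $K_{B^1}-N$ is symmetric. Therefore
$$
B=B^1-T(\partial_tN)
$$
is a compatible family. Since $B=\delta x\psi+O(c)$, Lemma 6 applies to it for small $c$.

The bracket in the definition of $N$ is antisymmetric, and differentiation gives $\partial_x\partial_tN=\partial_tN/t$ on the diagonal. Also, $p_\theta'(\theta)=-p_\theta(\theta)/\theta$. By Lemma 5(b), the function $p_\theta\,(T\partial_tN)_s$ thus has zero derivative at both $\theta$ and $z$. Consequently,
$$
(p_\theta B_s)'(\theta)=0,\qquad(p_\theta B_s)'(z)=c(z-\theta). \tag{10}
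$$

Let $\Phi_s(x)=p_\theta(x)B_s(x)-\frac c2(x-\theta)^2$. We claim that, for small $c$,
$$
\Phi_s(z)>\Phi_s(x)\quad\text{for all }s\in S\text{ and }x\in L\setminus\{z\}. \tag{11}
$$
Write $\Phi_s=\delta\psi_s-\frac c2(x-\theta)^2+c\zeta_s$. The function $\zeta_s$ vanishes on $\partial L$ and is bounded in $C^2$, uniformly in $s$ and $c$.

On $X$, we have $(x-\theta)^2-(z-\theta)^2\ge\ell^2/3$ and $\zeta_s(x)=\zeta_s(z)=0$. Since $\psi_s(z)\ge\psi_s(x)$ everywhere, (11) holds on an open neighborhood of $X$ that does not depend on $c$. Outside this neighborhood, Lemma 7 gives $\psi_s(z)-\psi_s(x)\ge c_1(x-z)^2$ for some $c_1>0$. By (10), $\Phi_s-\delta\psi_s$ has zero derivative at $z$, and its second derivative is $O(c)$. Hence
$$
\Phi_s(z)-\Phi_s(x)\ge(\delta c_1-O(c))(x-z)^2
$$
there, which proves (11).

**The rule.** Fix such a $c$, and take $a_1,a_2$ from Lemma 6. Independently of the values, draw $(a_1,a_2)$ and an independent event of probability $\eta>0$. If the event occurs, bidder $i$ of type $\theta\in L$ is told to play $z$ with density $\nu(\theta,z)(1+a_i(\theta,z))$, using independent randomization. This density has total mass at most one. In every other case she is told to play her own type. She observes only her type and her instruction.

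The rule is separable by construction. Given the event and $(a_1,a_2)$, bidder $i$'s play has distribution function $x+Da_i(x)$. Since $\mathbb Ea_i=0$, her unconditional play is uniform. This proves part 1.

We check obedience in three cases. Extend $B_s$ by zero outside $L$.

- A type outside $L$ learns nothing, so her competitive bid is optimal.
- A bidder in state $s$ believes that her rival plays below $x$ with probability $x+\mathbb E[(1+a_i(s))Da_{-i}(x)]=x+B_s(x)$. By (9) and (11), $z$ is her unique best play in $L$.
- A type $\theta\in L$ who is not reassigned has the belief
$$
x-\frac\eta{1-\eta d(\theta)}\int\nu(\theta,z)B_{\theta,z}(x)\,dz,
$$
because her beliefs average to $x$. By (9) and (10), her payoff has zero derivative at $\theta$. Its second derivative on $L$ is $-c+O(\eta)$. For small $\eta$, her best play in $L$ is $\theta$.

In the last two cases, the payoff outside the interior of $L$ equals the competitive payoff, which is single-peaked at $\theta$. So no play outside $L$ does better than the nearest endpoint of $L$. The rule is obedient.

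A bidder who ignores her instructions and always plays $\theta$ earns her competitive profit. By (11), a type in $L$ does strictly better by complying whenever she is reassigned, which happens with probability $\eta d(\theta)>0$. This proves part 2. Total surplus cannot exceed its competitive level, so part 3 follows. ∎
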